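\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}

\begin{document}

\begin{center}
{\Large \bf Complexity of Deterministic Component-Wise Methods}

\vspace{5pt}

{\Large \bf for Optimization Problems on Product Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We consider minimization of a smooth convex function of $N$ variables, split
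into $n$ equal blocks, by methods that compute one partial gradient and one
function value per call. We show that, in the worst case, no deterministic rule
of block selection improves the order of complexity of the accelerated full
gradient method, as long as the global condition number is at most
$(N/\ln N)^{2}$. This holds even for one-dimensional blocks. In particular,
let a function of $n$ variables be strongly convex with constant $\tau$ and
have coordinate Lipschitz constant $L$, where $n$ and $L/\tau$ exceed an
absolute constant and $L/\tau\leq n/\ln^{2}n$. Then
$\Theta(n^{3/2}\sqrt{L/\tau}\,\ln(1/\varepsilon))$ calls are necessary and
sufficient for a deterministic method to guarantee a relative accuracy
$\varepsilon\leq 1/8$. Known randomized methods need fewer calls by a factor of
order $\sqrt{n}$, so they cannot be derandomized without this loss. We give
a similar estimate for convex functions on a cube and apply it to threshold
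rules of block selection.
\end{abstract}

\newpage

\section{Introduction} \label{s1}

Large optimization problems often have the form
$$
 \min_{\bx \in X} \to \Big\{f(\bx)+\sum_{i=1}^{n}h_{i}(\bx_{i})\Big\},
 \qquad X=X_{1}\times\dots\times X_{n}\subseteq\R^{N},
$$
where the blocks $\bx_{i}$ are coupled only through a smooth function $f$.
Component-wise methods exploit this structure by computing one partial gradient
of $f$ at a time. For convex $f$, their possible gain is described by two
numbers: the Lipschitz constant $L$ of each partial gradient with respect to
its own block, and the Lipschitz constant $M$ of the whole gradient. The second
one may be anywhere between $L$ and $nL$. If $f$ is strongly convex with
constant $\tau$, the accelerated gradient method attains the relative accuracy
$\varepsilon$ with
\begin{equation} \label{eq:1.1}
 O\big(n\sqrt{M/\tau}\,\ln(1/\varepsilon)\big)
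\end{equation}
partial gradients. When the blocks are drawn at random,
\begin{equation} \label{eq:1.2}
 O\big(n\sqrt{L/\tau}\,\ln(1/\varepsilon)\big)
\end{equation}
partial gradients give the same accuracy in expectation \cite{Nes12,LLX15}.
Random choice also removes the global constant from the estimate of the
conditional gradient method \cite{LJSP13}.

Much effort has been spent on obtaining this gain without randomization. The
known estimates for cyclic methods contain $M$ or other measures of the
interaction between blocks; see e.g. \cite{BT13,BPS15,LSD23,BHPW24}. Sun and Ye
\cite{SY21} proved that cyclic coordinate descent can indeed be much slower
than its randomized version, and further worst-case results are given in
\cite{KGHN25}. These results concern particular methods with a prescribed order
of blocks, and adaptive selection looks more promising. The number of
iterations of the Gauss--Southwell rule depends on $L$ and not on $M$
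\cite{NSLFK15}. Konnov \cite{Kon16} proposed a partial linearization method that
accepts any block whose gap exceeds the current tolerance, and his iteration
estimate does not involve $M$ either. However, each such iteration includes a
search for a suitable block. The quantity to be reduced, and the one reported
in the experiments of \cite{Kon16}, is the total number of partial gradients,
including those spent on the search.

The main goal of this paper is to find the best possible worst-case value of
this number over all deterministic methods. We take blocks of equal size and
suppose that $n$ and $L/\tau$ exceed an absolute constant. For every
$\varepsilon\leq1/8$ we prove a lower bound of order
$$
 n\min\big\{\sqrt{M/\tau},\,N/\ln N\big\}\ln(1/\varepsilon).
$$
Hence (\ref{eq:1.1}) is optimal whenever $M/\tau\leq(N/\ln N)^{2}$, however
small $L$ is within the range $M/n\leq L\leq M$. We also obtain a sharp
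estimate for convex functions on a cube, in the corresponding range of
accuracies. A method may use function values, arbitrary trial points, and
unlimited memory and computation. The block size is arbitrary, so the classical
coordinate case $N=n$ is included.

The closest earlier result is due to Woodworth and Srebro \cite{WS16}, who
separated deterministic and randomized methods for finite sums. We borrow their
idea of dividing the calls into rounds and hiding a new direction in the
components not inspected during the round. Their direction is orthogonal to all
previous trial points, so the dimension must be of the order of the number of
calls. For $N=n$ this argument stops after about one sweep over the
coordinates. Nearly orthogonal directions were used in the parallel complexity
of non-smooth optimization, where they give about $N^{1/3}$ rounds
\cite{Nem94}, and about $N^{1/2}$ rounds with the wall function of
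\cite{BJLLS19}. Our construction contains a term inspired by this wall. It also
uses the maximum of shifted affine functions from \cite{NY83} and smoothing in
the spirit of \cite{GN15}. For recent lower bounds with function value and
membership oracles see \cite{DDL26,Vem26}. We are not aware of an earlier bound
that separates all deterministic methods from (\ref{eq:1.2}) for blocks of
bounded size.

Three devices allow us to keep the dimension small with no logarithmic loss in
the above range. A concave correction compensates for the lack of orthogonality
to old trial points. A one-sided smoothing of the maximum can be nested
without accumulating curvature. Finally, the directions are chosen by the
partial coloring lemma of Lovett and Meka \cite{LM15}, with tolerances that grow
with the age of a trial point.

In what follows, vectors are written in boldface and distinguished by
superscripts. By $\|\cdot\|$ and $\|\cdot\|_{\infty}$ we denote the Euclidean
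and maximum norms, and by $E^{\perp}$ the orthogonal complement of a subspace
$E$. We set $I=\{1,\dots,n\}$. No attempt is made to optimize absolute
constants.

\section{Problem formulation and preliminary properties}\label{s2}

Let $N=nb$, where $b\geq1$ is the size of each block, and let
$Z_{i}\subseteq\R^{N}$ consist of the vectors that vanish outside block $i$.
For lower bounds it is enough to take $h_{i}\equiv0$, so we consider the problem
\begin{equation} \label{eq:2.1}
 \min_{\bx \in X_{1}\times\dots\times X_{n}} \to f(\bx),
\end{equation}
where the sets $X_{i}\subseteq\R^{b}$ are convex and closed. Its optimal value
is denoted by $f^{*}$. We write $\bg=f'$ and denote the $i$-th block of $\bg$
by $\bg_{i}$. The class $\cF(\tau,L,M)$ consists of the differentiable
functions $f:\R^{N}\to\R$ such that $f-0.5\tau\|\cdot\|^{2}$ is convex and, for
all $\bx$,
\begin{equation} \label{eq:2.2}
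\begin{array}{ll}
 \|\bg_{i}(\bx+\bd)-\bg_{i}(\bx)\|\leq L\|\bd\| & \forall \bd\in Z_{i},\ i\in I,\\[2pt]
 \|\bg(\bx+\bd)-\bg(\bx)\|\leq M\|\bd\| & \forall \bd\in\R^{N}.
\end{array}
\end{equation}
For convex $f$ the first condition implies the second with $M=nL$; see
\cite{Nes12}. Thus $\cF(\tau,L,nL)$ is the class defined by the block constants
alone.

A {\em call} is a pair $(\bx,i)\in\R^{N}\times I$, and its {\em answer} is
$(f(\bx),\bg_{i}(\bx))$. We refer to $\bx$ as a {\em trial point}; it need not
be feasible. A {\em deterministic method} is any rule that assigns the next
call to each finite list of previous answers. It may depend on $X$, on the
constants of the class, and on the desired accuracy. The point reported as the
result is counted as a trial point. All other operations, including linear
minimization over $X_{i}$ and projection onto $X_{i}$, are free.

We need the following form of the partial coloring lemma.

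\begin{lemma} \label{lm:2.1} \cite{LM15}
Let $\bv^{1},\dots,\bv^{q}\in\R^{N}$ and $\theta_{1},\dots,\theta_{q}\geq0$
satisfy $\sum_{p=1}^{q}\exp(-\theta_{p}^{2}/16)\leq N/16$. Then there is
$\ba\in\R^{N}$ such that $\|\ba\|_{\infty}\leq1$, $\|\ba\|^{2}\geq N/2$, and
$|\langle\ba,\bv^{p}\rangle|\leq\theta_{p}\|\bv^{p}\|$ for all $p$.
\end{lemma}

In \cite{LM15} at least $N/2$ coordinates of $\ba$ are within any prescribed
positive distance of $\pm1$, and the above form follows by compactness.

We say that a differentiable function $\varphi$ has {\em curvature at most $K$}
along a unit vector $\bd$ if, for each $\bx$,
\begin{equation} \label{eq:2.3}
 \varphi(\bx+\theta\bd)\leq\varphi(\bx)+\theta\langle\varphi'(\bx),\bd\rangle
 +0.5K\theta^{2}+o(\theta^{2}) \quad\mbox{as } \theta\to0.
\end{equation}
In this case the function $\theta\mapsto0.5K\theta^{2}-\varphi(\bx+\theta\bd)$
has a non-negative lower second symmetric derivative everywhere. Hence it is
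convex, and (\ref{eq:2.3}) holds for all $\theta$ without the remainder. By
\cite[Theorem 2.1.5]{Nes04}, a convex differentiable function satisfies
(\ref{eq:2.2}) if and only if its curvature is at most $L$ along the unit
vectors of each $Z_{i}$ and at most $M$ along all unit vectors. In particular,
membership in $\cF(\tau,L,M)$ is a local property. Besides, minimization in
$\theta$ gives
\begin{equation} \label{eq:2.4}
 \langle\varphi'(\bx),\bd\rangle^{2}\leq2K\varphi(\bx)
 \quad\mbox{if } \varphi\geq0 \mbox{ on } \R^{N}.
\end{equation}

We will use two smooth versions of the maximum. For $\gamma>0$ set
$$
 S_{\gamma}(y,z)=z+\gamma\,\psi\Big(\frac{y-z}{\gamma}\Big),\qquad
 \psi(r)=\begin{cases} e^{r-1} & \mbox{if } r\leq1,\\ r & \mbox{if } r\geq1.\end{cases}
$$

\begin{lemma} \label{lm:2.2}

(a) The function $S_{\gamma}$ is convex and continuously differentiable. Its
partial derivatives are non-negative with sum $1$, and
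$S_{\gamma}(y+r,z+r)=S_{\gamma}(y,z)+r$.

(b) $z\leq S_{\gamma}(y,z)\leq\max\{y,z+\gamma\}$, and $S_{\gamma}(y,z)=y$ if
$y\geq z+\gamma$.

(c) Let $\varphi_{1}$ be concave and differentiable, let $\varphi_{2}$ have
curvature at most $K$ along $\bd$, and let
$\langle\varphi'_{1}-\varphi'_{2},\bd\rangle^{2}\leq\gamma K$ everywhere. Then
$S_{\gamma}(\varphi_{1},\varphi_{2})$ has curvature at most $K$ along $\bd$.
\end{lemma}
{\bf Proof.} The function $\psi$ is convex and continuously differentiable,
$0<\psi'\leq1$, and $0<\psi(r)\leq\max\{r,1\}$. This gives (a) and (b). Next,
for every $r$ we have
$$
 \psi(r+\theta)\leq\psi(r)+\psi'(r)(\theta+0.5\theta^{2})+o(\theta^{2}).
$$
Let $\Delta_{1},\Delta_{2}$ be the increments of $\varphi_{1},\varphi_{2}$
between $\bx$ and $\bx+\theta\bd$, and let $p$ be the value of $\psi'$
corresponding to $\bx$. The increment of
$S_{\gamma}(\varphi_{1},\varphi_{2})$ is at most
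$$
 p\Delta_{1}+(1-p)\Delta_{2}+\frac{p}{2\gamma}(\Delta_{1}-\Delta_{2})^{2}+o(\theta^{2}).
$$
Hence the curvature is at most $(1-p)K+pK=K$. \QED

The second version is homogeneous. For $y+z>0$ set
$$
 Q(y,z)=\max_{|r|\leq1/2}\big\{(5/8-r^{2}/2)(y+z)+r(y-z)\big\}.
$$

\begin{lemma} \label{lm:2.3}

(a) $Q(y,z)\geq\max\{y,z\}$, with equality if $y\geq3z$ or $z\geq3y$.

(b) If $\varphi_{1},\varphi_{2}\in\cF(\tau,L,M)$ are non-negative and their sum
is positive, then $Q(\varphi_{1},\varphi_{2})\in\cF(\tau,7L,7M)$.
\end{lemma}
{\bf Proof.} The values $r=\pm1/2$ give $y$ and $z$, and the maximum is
attained at the projection of $(y-z)/(y+z)$ onto $[-1/2,1/2]$. This proves (a)
and shows that $Q$ is continuously differentiable. The coefficients of $y$ and
$z$ under the maximum are non-negative, and their sum lies in $[1,5/4]$. Hence
$Q(\varphi_{1},\varphi_{2})-0.5\tau\|\cdot\|^{2}$ is a maximum of convex
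functions. In the sector where $r=(y-z)/(y+z)$ satisfies $|r|<1/2$, the second
differential of $Q$ equals
$$
 \frac{((1-r)\,dy-(1+r)\,dz)^{2}}{y+z}\leq\frac{5}{2}\cdot\frac{dy^{2}+dz^{2}}{y+z},
$$
and on either side of this sector $Q$ is linear. If both functions have
curvature at most $K$ along $\bd$, then by (\ref{eq:2.4}) the curvature of
$Q(\varphi_{1},\varphi_{2})$ is at most $5K/4+5K\leq7K$. \QED

\section{The resisting procedure}\label{s3}

In this section we fix a deterministic method and construct a function on which
it makes slow progress. Let $n\geq256$ and $\sigma\in\{0,1\}$, and let the
integers $k$ and $J$ satisfy
\begin{equation} \label{eq:3.1}
 2\leq k\leq2^{-10}N/\ln N,\qquad 1\leq J\leq\min\{k^{2},N/64\}.
\end{equation}
The calls $(\bx^{t},i_{t})$ are divided into rounds of
$m=\lfloor n/256\rfloor$ calls, with index sets $T_{j}=\{jm+1,\dots,(j+1)m\}$,
$j=0,\dots,J-1$. We set
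\begin{gather*}
 s_{j}=(1-1/k)^{j/2},\quad \gamma_{j}=Ns_{j}^{2},\quad \alpha_{j}=16ks_{j},\quad
 \omega=\max\{\sigma,2^{12}k^{2}/N\},\\
 \lambda_{j}=4k\gamma_{j}\ \mbox{ for } j<J,\quad \lambda_{J}=0,\quad \delta=k\gamma_{J},\\
 L_{0}=2\sigma+2^{14}k^{2}/n,\quad M_{0}=2\sigma+2^{14}k^{2}.
\end{gather*}
Note that $\sum_{l\geq j}\gamma_{l}\leq k\gamma_{j}$ and
$\lambda_{j}-\lambda_{j+1}\geq4\gamma_{j}$.

Round $j$ produces a vector $\ba^{j}$, orthogonal to the previous ones, and a
function $\phi_{j}(\bu,\bx)$ on $\R^{N}\times\R^{N}$. Suppose that the rounds
$0,\dots,j-1$ are complete, where $0\leq j\leq J$. Let $W_{j}$ be the span of
$\ba^{0},\dots,\ba^{j-1}$, let $P_{j}$ be the orthogonal projector onto
$W_{j}^{\perp}$, and set
$$
 \bc^{j}=-\sum_{l<j}s_{l}\ba^{l},\qquad
 B_{j}(\bu)=0.5\sigma\|\bu-\bc^{j}\|^{2}+0.5\omega\|P_{j}\bu\|^{2}+\lambda_{j}.
$$
The current model $f_{j}$ of the goal function is defined by
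\begin{gather}
 G_{j,j}(\bu,\bx)=B_{j}(\bu),\qquad
 G_{l,j}=S_{\gamma_{l}}(\phi_{l},G_{l+1,j}),\quad l=j-1,\dots,0; \notag\\
 F_{j}(\bu,\bx)=\omega\|\bx-\bu\|^{2}+G_{0,j}(\bu,\bx),\qquad
 f_{j}(\bx)=\min_{\bu\in\R^{N}}F_{j}(\bu,\bx). \label{eq:3.2}
\end{gather}

\medskip
\noindent {\bf Basic cycle.} Choose signs $\xi_{0},\dots,\xi_{J-1}\in\{-1,1\}$.
The $j$-th round, $j=0,\dots,J-1$, consists of the following steps.

{\em Step 1:} Answer the calls $t\in T_{j}$ according to $f_{j}$. Let $\bu^{t}$
be the minimizer in (\ref{eq:3.2}) for $\bx=\bx^{t}$, and set
$\bd^{t}=\bx^{t}-\bu^{t}$, $\by^{t}=P_{j}\bu^{t}$.

{\em Step 2:} Let $E_{j}$ be the subspace spanned by $W_{j}$, by $\bx^{t}$,
$\bu^{t}$, $Z_{i_{t}}$ for $t\in T_{j}$, and by the coordinate axes $p$ for
which $|c^{j}_{p}|>8\sqrt{k}$. Let $\Pi_{j}$ be the orthogonal projector onto
$E_{j}^{\perp}$. Set
$$
 Y_{j}=\{\bw\in E_{j}^{\perp}\ |\ \|\bw\|_{\infty}\leq\alpha_{j}\},\qquad
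 H_{j}(\bd)=\max_{\bw\in Y_{j}}\Big\{\langle\bw,\bd\rangle-\frac{\|\bw\|^{2}}{2\omega}\Big\}.
$$

{\em Step 3:} Without using $\xi_{j},\dots,\xi_{J-1}$, choose
$\ba\in E_{j}^{\perp}$ such that $\|\ba\|_{\infty}\leq1$, $\|\ba\|^{2}\geq N/2$,
and, for all $l<j$ and $t\in T_{l}$,
\begin{align}
 |\langle\ba,\bv\rangle|&\leq4\sqrt{j-l}\;\|\bv\|
 \quad\mbox{for } \bv=\Pi_{j}\bu^{t} \mbox{ and } \bv=H'_{j}(\bd^{t}), \label{eq:3.3}\\
 |\langle\ba,\by^{t}\rangle|&\leq\sqrt{32\ln N}\;\|\by^{t}\|. \label{eq:3.4}
\end{align}
Set $\ba^{j}=\xi_{j}\ba$.

{\em Step 4:} Set
$$
 \phi_{j}(\bu,\bx)=B_{j}(\bu)+\alpha_{j}\langle\ba^{j},\bx\rangle
 -0.5\omega\min_{t\in T_{j}}\|P_{j}(\bu-\bu^{t})\|^{2}-H_{j}(\bx-\bu).
$$

\noindent The output of the cycle is the function $f=f_{J}$.
\medskip

Thus, after each round the placeholder $B_{j}$ is replaced by $\phi_{j}$, and a
lower placeholder appears. The linear term in $\phi_{j}$ creates a large
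gradient in the blocks that were not inspected. The last two terms keep
$\phi_{j}$ from affecting the answers of earlier rounds.

We record some direct consequences of the definitions. The function $H_{j}$ is
convex and differentiable, $H'_{j}(\bd)$ is the projection of $\omega\bd$ onto
$Y_{j}$, and
\begin{equation} \label{eq:3.5}
 0\leq H_{j}(\bd)\leq0.5\omega\|\Pi_{j}\bd\|^{2},\qquad
 0.5\omega\|\bd\|^{2}-H_{j}(\bd)=\frac{{\rm dist}^{2}(\omega\bd,Y_{j})}{2\omega}.
\end{equation}
Expanding the squares in Step 4 gives
\begin{equation} \label{eq:3.6}
\begin{split}
 \phi_{j}(\bu,\bx)={}&0.5\sigma\|\bu-\bc^{j}\|^{2}
 +\omega\max_{t\in T_{j}}\{\langle\by^{t},\bu\rangle-0.5\|\by^{t}\|^{2}\}\\
 &+\lambda_{j}+\alpha_{j}\langle\ba^{j},\bx\rangle-H_{j}(\bx-\bu).
\end{split}
\end{equation}
Finally, put $\eta=\langle\ba^{j},\bu\rangle/\|\ba^{j}\|$. Since
$\ba^{j}\perp W_{j}$, $\omega\geq\sigma$, and $s_{j}^{2}\|\ba^{j}\|^{2}\leq\gamma_{j}$,
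we have
\begin{equation} \label{eq:3.7}
\begin{split}
 B_{j+1}(\bu)-B_{j}(\bu)&\leq\sigma s_{j}\|\ba^{j}\|\eta
 +0.5\sigma s_{j}^{2}\|\ba^{j}\|^{2}-0.5\omega\eta^{2}-4\gamma_{j}\\
 &\leq\sigma s_{j}^{2}\|\ba^{j}\|^{2}-4\gamma_{j}\leq-3\gamma_{j}.
\end{split}
\end{equation}

The next two lemmas show, by induction on $j$, that the cycle is well defined.

\begin{lemma} \label{lm:3.1}
A vector required in Step 3 always exists. Besides,
$\|\bc^{j}\|_{\infty}\leq9\sqrt{k}$ for all $j$.
\end{lemma}
{\bf Proof.} By orthogonality $\|\bc^{j}\|^{2}\leq Nk$, so at most $N/64$
coordinate axes are added in Step 2. Hence
$\dim E_{j}\leq N/32+m(b+2)$. We apply Lemma \ref{lm:2.1} to a basis of $E_{j}$
with zero thresholds, together with the vectors and thresholds in
(\ref{eq:3.3}) and (\ref{eq:3.4}). The sum of exponentials is at most
$$
 \dim E_{j}+2m\sum_{r\geq1}e^{-r}+JmN^{-2}\leq N/32+m(b+5)\leq N/32+6mb<N/16,
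$$
so the lemma applies. A coordinate of $\bc^{j}$ changes by at most $1$ per
round and stays fixed once its modulus exceeds $8\sqrt{k}$. This gives the
second assertion. \QED

\begin{lemma} \label{lm:3.2}
For each $j\leq J$ the minimizer in (\ref{eq:3.2}) exists and is unique, and
$f'_{j}(\bx)$ is the gradient of $F_{j}$ in $\bx$ taken at this minimizer.
Moreover, $f_{j}\in\cF(\sigma/2,L_{0},M_{0})$ and
\begin{equation} \label{eq:3.8}
 \lambda_{j}\leq f_{j}(\bx)\leq4Nk+32k\sqrt{N}\|\bx\|+0.5L_{0}\|\bx\|^{2}.
\end{equation}
\end{lemma}
{\bf Proof.} By (\ref{eq:3.5}) and (\ref{eq:3.6}), each of the functions
$\phi_{l}$ and $B_{j}$ becomes convex in $(\bu,\bx)$ after adding
$0.5\omega\|\bx-\bu\|^{2}-0.5\sigma\|\bu\|^{2}$. By Lemma \ref{lm:2.2} (a) the
same is true for $G_{0,j}$. Hence $F_{j}$ is the sum of a convex function and
the quadratic form $0.5\omega\|\bx-\bu\|^{2}+0.5\sigma\|\bu\|^{2}$. This form is
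strongly convex in $\bu$, so there is a unique minimizer. The form remains
non-negative, and hence convex, after subtracting $0.25\sigma\|\bx\|^{2}$.
Therefore $f_{j}-0.25\sigma\|\cdot\|^{2}$ is convex.

Now fix $\bu$ and take all derivatives in $\bx$. The function $\phi_{l}$ is
concave in $\bx$, and $\|\phi'_{l}\|_{\infty}\leq2\alpha_{l}$. Since $G'_{j,j}=\bo$
and the numbers $\alpha_{l}$ decrease, Lemma \ref{lm:2.2} (a) gives
$\|G'_{l,j}\|_{\infty}\leq2\alpha_{l}$. For a unit vector $\bd\in Z_{i}$ we obtain
$$
 \langle\phi'_{l}-G'_{l+1,j},\bd\rangle^{2}\leq16b\alpha_{l}^{2}=\gamma_{l}\cdot2^{12}k^{2}/n.
$$
Backward induction with Lemma \ref{lm:2.2} (c) shows that $F_{j}(\bu,\cdot)$ has
curvature at most $2\omega+2^{12}k^{2}/n\leq L_{0}$ along $\bd$. For an
arbitrary unit vector we replace $b$ by $N$ and obtain the bound $M_{0}$.

If $\bu$ is the minimizer for $\bx$, then $F_{j}(\bu,\cdot)$ is a differentiable
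majorant of the convex function $f_{j}$ that touches it at $\bx$. Hence $f_{j}$
has the same gradient at $\bx$ and inherits (\ref{eq:2.3}). This proves that
$f_{j}\in\cF(\sigma/2,L_{0},M_{0})$.

By Lemma \ref{lm:2.2} (b), $G_{0,j}\geq B_{j}\geq\lambda_{j}$. Since
$\phi_{l}(\bo,\bo)\leq B_{l}(\bo)$, the same lemma and (\ref{eq:3.7}) give
$G_{l,j}(\bo,\bo)\leq B_{l}(\bo)$ by backward induction. In particular,
$G_{0,j}(\bo,\bo)\leq4Nk$. The upper bound in (\ref{eq:3.8}) now follows from
$f_{j}(\bx)\leq F_{j}(\bo,\bx)$, $\|G'_{0,j}\|\leq32k\sqrt{N}$, and
$2\omega\leq L_{0}$. \QED

The following lemma is the key property of the construction.

\begin{lemma} \label{lm:3.3}
For any signs, all the answers given in the cycle are correct for $f=f_{J}$.
\end{lemma}
{\bf Proof.} Fix $t\in T_{j}$. We first show that the later functions
$\phi_{l}$, $j<l<J$, are small at $(\bu^{t},\bx^{t})$. Put
$\theta=4\sqrt{l-j}$ and split $\bx^{t}=\bu^{t}+\bd^{t}$ in the linear term of
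$\phi_{l}$.

Let $\bv=\Pi_{l}\bu^{t}$. Since $E_{l}$ contains $W_{l}$ and $\bu^{t'}$ for
$t'\in T_{l}$, we have $\|P_{l}(\bu^{t}-\bu^{t'})\|\geq\|\bv\|$. Also,
$\langle\ba^{l},\bu^{t}\rangle=\langle\ba^{l},\bv\rangle$. Condition
(\ref{eq:3.3}) in round $l$ yields
$$
 \alpha_{l}\langle\ba^{l},\bu^{t}\rangle
 -0.5\omega\min_{t'\in T_{l}}\|P_{l}(\bu^{t}-\bu^{t'})\|^{2}
 \leq\alpha_{l}\theta\|\bv\|-0.5\omega\|\bv\|^{2}\leq\frac{\alpha_{l}^{2}\theta^{2}}{2\omega}.
$$
Next, let $\bw=H'_{l}(\bd^{t})$. Since $\alpha_{l}\ba^{l}\in Y_{l}$, the
projection inequality gives
$\langle\omega\bd^{t}-\bw,\alpha_{l}\ba^{l}-\bw\rangle\leq0$. Using
(\ref{eq:3.3}) again, we obtain
\begin{align*}
 \alpha_{l}\langle\ba^{l},\bd^{t}\rangle-H_{l}(\bd^{t})
 &=\langle\alpha_{l}\ba^{l}-\bw,\bd^{t}\rangle+\frac{\|\bw\|^{2}}{2\omega}\\
 &\leq\frac{\alpha_{l}\langle\ba^{l},\bw\rangle-0.5\|\bw\|^{2}}{\omega}
 \leq\frac{\alpha_{l}^{2}\theta^{2}}{2\omega}.
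\end{align*}
Set $\Gamma_{l}=\gamma_{j}+\dots+\gamma_{l-1}$. By the choice of $\omega$, the
sum of the two bounds is at most $(l-j)\gamma_{l}\leq\Gamma_{l}$. Together with
(\ref{eq:3.7}) this gives
$$
 \phi_{l}(\bu^{t},\bx^{t})\leq B_{l}(\bu^{t})+\Gamma_{l}\leq B_{j}(\bu^{t})-2\Gamma_{l}.
$$
We also have $B_{J}(\bu^{t})\leq B_{j}(\bu^{t})-2\Gamma_{J}$. Backward induction
with Lemma \ref{lm:2.2} (b) now shows that
$G_{l,J}(\bu^{t},\bx^{t})\leq B_{j}(\bu^{t})-2\Gamma_{l}$ for $j<l\leq J$. In
particular,
\begin{equation} \label{eq:3.9}
 G_{j+1,J}(\bu^{t},\bx^{t})\leq B_{j}(\bu^{t})-2\gamma_{j}.
\end{equation}

We turn to $\phi_{j}$. The subspace $E_{j}$ contains $\bx^{t}$, $\bd^{t}$, and
$Z_{i_{t}}$. By Step 4 and (\ref{eq:3.5}), for all $\bu$ and all
$\bx\in\bx^{t}+Z_{i_{t}}$ we have
\begin{equation} \label{eq:3.10}
 |\phi_{j}(\bu,\bx)-B_{j}(\bu)|\leq0.5\omega\|\bu-\bu^{t}\|^{2}
 +0.5\omega\|\bx-\bu-\bd^{t}\|^{2}.
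\end{equation}
Thus $\phi_{j}(\bu^{t},\bx^{t})=B_{j}(\bu^{t})$. By (\ref{eq:3.9}), continuity,
and Lemma \ref{lm:2.2} (b), we have $G_{j,J}=\phi_{j}$ near
$(\bu^{t},\bx^{t})$. Lemma \ref{lm:2.2} (a) gives
$|F_{J}-F_{j}|\leq|G_{j,J}-B_{j}|$. Hence $|F_{J}-F_{j}|$ also satisfies the
bound (\ref{eq:3.10}) near this point.

Taking $\bx=\bx^{t}$ and recalling that $\bu^{t}$ minimizes
$F_{j}(\cdot,\bx^{t})$, we obtain
$$
 F_{J}(\bu,\bx^{t})\geq F_{J}(\bu^{t},\bx^{t})-\omega\|\bu-\bu^{t}\|^{2}
$$
near $\bu^{t}$. By convexity, $\bu^{t}$ minimizes $F_{J}(\cdot,\bx^{t})$, so
$f_{J}(\bx^{t})=f_{j}(\bx^{t})$. Taking $\bu=\bu^{t}$, we see that
$F_{J}(\bu^{t},\cdot)$ and $F_{j}(\bu^{t},\cdot)$ have the same derivatives at
$\bx^{t}$ along $Z_{i_{t}}$. By Lemma \ref{lm:3.2}, so do $f_{J}$ and $f_{j}$. \QED

It remains to find a point where $f$ is small.

\begin{lemma} \label{lm:3.4}
The signs can be chosen so that $f(\bz)\leq\delta$ for $\bz=\bc^{J}$.
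\end{lemma}
{\bf Proof.} Take independent uniformly distributed signs. For $t\in T_{j}$,
the vector $\by^{t}$ is determined by $\xi_{0},\dots,\xi_{j-1}$ and lies in
$W_{j}^{\perp}\cap E_{j}$. Hence
$$
 \langle\by^{t},\bz\rangle=-\sum_{j<l<J}s_{l}\langle\ba^{l},\by^{t}\rangle.
$$
By Step 3, the terms are martingale differences bounded by
$s_{l}\sqrt{32\ln N}\|\by^{t}\|$. Since $\sum_{l>j}s_{l}^{2}\leq ks_{j}^{2}$,
Azuma's inequality, applied conditionally on $\xi_{0},\dots,\xi_{j}$, shows that
$$
 \langle\by^{t},\bz\rangle\leq\sqrt{128k}\,s_{j}\|\by^{t}\|\ln N
$$
fails with probability at most $N^{-2}$. There are fewer than $N^{2}$ calls, so
we can fix signs for which it holds for all $t$. Since also
$\|P_{j}\bz\|^{2}=\|\bz-\bc^{j}\|^{2}\leq k\gamma_{j}$, we obtain
$$
 \langle\by^{t},\bz\rangle-0.5\|\by^{t}\|^{2}
 \leq\min\{0.5k\gamma_{j},\ 64ks_{j}^{2}\ln^{2}N\}.
$$
The product of the right-hand side and $\omega$ is at most $0.5k\gamma_{j}$.
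For $\omega=\sigma$ this follows from the first term, and for
$\omega=2^{12}k^{2}/N$ from the second term and (\ref{eq:3.1}). Next,
$\alpha_{j}\langle\ba^{j},\bz\rangle=-16ks_{j}^{2}\|\ba^{j}\|^{2}\leq-8k\gamma_{j}$.
Therefore (\ref{eq:3.6}) gives
$$
 \phi_{j}(\bz,\bz)\leq(0.5+0.5+4-8)k\gamma_{j}=-3k\gamma_{j}.
$$
At the point $(\bz,\bz)$ we have $G_{J,J}=0$ and $G_{j+1,J}\geq0$, and hence
$G_{j,J}\leq G_{j+1,J}+\gamma_{j}e^{-3k}$. It follows that
$f(\bz)\leq F_{J}(\bz,\bz)\leq Nke^{-3k}$. Finally, $(1-1/k)^{k}\geq1/4$ and
$J\leq k^{2}$ give $\delta\geq Nk4^{-k}\geq Nke^{-3k}$. \QED

By Lemma \ref{lm:3.3}, the method makes the same calls on the fixed function
$f$ as in the cycle, and $f(\bx^{t})=f_{j}(\bx^{t})\geq\lambda_{j}\geq4\delta$
for $t\in T_{j}$. We have obtained the following result.

\begin{proposition} \label{pro:3.1}
Let $n\geq256$, $\sigma\in\{0,1\}$, let (\ref{eq:3.1}) hold, and let
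$\delta=Nk(1-1/k)^{J}$. For each deterministic method there are a non-negative
function $f\in\cF(\sigma/2,L_{0},M_{0})$ and a point $\bz$ with
$\|\bz\|_{\infty}\leq9\sqrt{k}$ such that
$$
 f(\bz)\leq\delta,\qquad f(\bx^{t})\geq4\delta\quad\mbox{for } t=1,\dots,Jm.
$$
This function satisfies the upper bound in (\ref{eq:3.8}); in particular,
$f(\bo)\leq4Nk$.
\end{proposition}

\section{Modification of the procedure for high accuracy}\label{s4}

The basic cycle has at most $N/64$ rounds. To cover arbitrarily small
accuracies, we add an upper level that repeats the cycle on shrinking balls.
In this section $n\geq256$, $k$ satisfies (\ref{eq:3.1}), $\sigma=1$, and
$J=k\lceil\log_{2}k\rceil$. Then $J$ also satisfies (\ref{eq:3.1}), and
$\delta\geq N/(4k)$. Set
$$
 K=6L_{0},\quad R=32k\sqrt{N},\quad r=2^{-7}\sqrt{\delta}/M_{0},\quad
 \cF_{0}=\cF(1/24,2^{10}L_{0},2^{10}M_{0}).
$$

\begin{lemma} \label{lm:4.1}
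For each deterministic method there are a non-negative function
$\Phi\in\cF_{0}$ and a closed ball $U\subset\{\|\bx\|<R\}$, with some center
$\bx^{*}$ and radius $r$, such that
$$
 \Phi(\bx)=K\|\bx\|^{2}\ \mbox{ if } \|\bx\|\geq R,\qquad
 \Phi(\bx)=\Phi(\bx^{*})+K\|\bx-\bx^{*}\|^{2}\ \mbox{ if } \bx\in U,
$$
and the first $Jm$ trial points of the method on $\Phi$ lie outside $U$.
\end{lemma}
{\bf Proof.} Let $A=192KNk$. The answer to a call for the function
$\Psi(\bx)=Q(K\|\bx\|^{2},f(\bx)+A)$ is determined by the call and the answer
for $f$. Hence the given method applied to $\Psi$ is a deterministic method for
$f$. Take the corresponding $f$ from Proposition \ref{pro:3.1}, let $\bx^{*}$ be
its minimizer on $\R^{N}$, and write $\varrho=\|\bx-\bx^{*}\|$. Then
$0\leq f(\bx^{*})\leq\delta$ and $f(\bx)-f(\bx^{*})\geq\varrho^{2}/4$. Since
$f(\bo)\leq4Nk$, it follows that
\begin{equation} \label{eq:4.1}
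 f(\bx)\leq4Nk\ \Longrightarrow\ \|\bx\|^{2}\leq64Nk<R^{2}.
\end{equation}
Define
\begin{gather*}
 \chi(\bx)=\delta/6+\varrho^{2}/48+(K-1/48)\big(\varrho^{2}-\max\{\varrho-r,0\}^{2}\big),\\
 \tilde f=f(\bx^{*})+Q(f-f(\bx^{*}),\chi),\qquad
 \Phi(\bx)=Q(K\|\bx\|^{2},\tilde f(\bx)+A).
\end{gather*}
The last term of $\chi$ is a multiple of the Huber function, so
$\chi\in\cF(1/24,2K,2K)$. Two applications of Lemma \ref{lm:2.3} give
$\Phi\in\cF_{0}$, because $7^{2}\cdot12\leq2^{10}$.

By the choice of $r$,
$$
 \chi(\bx)\leq\delta/6+\varrho^{2}/48+2Kr\varrho
 \leq\delta/6+\varrho^{2}/24+48K^{2}r^{2}\leq\delta/3+\varrho^{2}/24.
$$
If $f(\bx)\geq3\delta$, then
$f(\bx)-f(\bx^{*})\geq\max\{2\delta,\varrho^{2}/4\}\geq3\chi(\bx)$, and hence
$\Phi(\bx)=\Psi(\bx)$. This holds near each of the first $Jm$ trial points, so
the method makes the same calls on $\Phi$ and $\Psi$. By (\ref{eq:4.1}) it also
holds for $\|\bx\|\geq R$. For such $\bx$, inequality (\ref{eq:3.8}) and
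$L_{0}\geq2$ give
$$
 3(f(\bx)+A)\leq3(L_{0}\|\bx\|^{2}+258Nk^{2}+A)
 \leq0.5K\|\bx\|^{2}+0.5KR^{2}\leq K\|\bx\|^{2},
$$
and therefore $\Phi(\bx)=K\|\bx\|^{2}$.

Finally, let $\varrho\leq r$. Then
$f(\bx)-f(\bx^{*})\leq0.5M_{0}r^{2}\leq\delta/18\leq\chi(\bx)/3$. Thus $\bx$ is
not one of the trial points, and $\tilde f(\bx)=f(\bx^{*})+\delta/6+K\varrho^{2}$.
By (\ref{eq:4.1}) we have $\|\bx\|<R$ and $A\geq3K\|\bx\|^{2}$, so
$\Phi(\bx)=\tilde f(\bx)+A$. \QED

\begin{proposition} \label{pro:4.1}
For each deterministic method and each integer $p\geq1$ there is a function
$\Phi_{p}\in\cF_{0}$ with minimizer $\bz^{p}$, $\|\bz^{p}\|\leq1$, such that
$$
 \Phi_{p}(\bx^{t})-\Phi_{p}(\bz^{p})>k^{-100p}\big(\Phi_{p}(\bo)-\Phi_{p}(\bz^{p})\big),
 \quad t=1,\dots,pJm.
$$
\end{proposition}
{\bf Proof.} Let $\nu=r/(2R)$. Since $M_{0}\leq2^{15}k^{2}$, we have
$\nu\geq2^{-29}k^{-7/2}\geq k^{-33}$. We construct non-negative functions
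$\Phi_{p}\in\cF_{0}$ and nested closed balls $U_{p}$, with centers $\bz^{p}$ and
radii $\nu^{p}$, such that
$\Phi_{p}(\bx)=\Phi_{p}(\bz^{p})+K\|\bx-\bz^{p}\|^{2}$ on $U_{p}$ and the first
$pJm$ trial points on $\Phi_{p}$ lie outside $U_{p}$. We start with
$\Phi_{0}=K\|\cdot\|^{2}$ and $\bz^{0}=\bo$.

Given $\Phi_{p}$, put $\varsigma=\nu^{p}/(2R)$ and look for the next function in
the form
$$
 \Phi_{p+1}(\bx)=\begin{cases}
 \Phi_{p}(\bz^{p})+\varsigma^{2}\Phi((\bx-\bz^{p})/\varsigma) & \mbox{if } \bx\in U_{p},\\
 \Phi_{p}(\bx) & \mbox{otherwise.}\end{cases}
$$
The first $pJm$ answers do not depend on $\Phi$. The further run of the method
is a deterministic method for $\Phi$ with trial points
$(\bx^{t}-\bz^{p})/\varsigma$. Take $\Phi$ and $U$ for this method from Lemma
\ref{lm:4.1}, and set $U_{p+1}=\bz^{p}+\varsigma U$. The two formulas for
$\Phi_{p+1}$ agree when $\nu^{p}/2\leq\|\bx-\bz^{p}\|\leq\nu^{p}$. Since
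membership in $\cF_{0}$ is local, $\Phi_{p+1}\in\cF_{0}$. The other properties
follow from the lemma.

The point $\bz^{p}$ minimizes $\Phi_{p}$. By strong convexity, the error at
each of the first $pJm$ trial points is at least $\nu^{2p}/48$. The error at
$\bo$ is at most $K$, because $\Phi_{p}$ is convex, non-negative, and equal to
$K$ on the unit sphere. It remains to note that $48K\leq2^{24}k^{2}\leq k^{26}$
and $66p+26<100p$. \QED

\section{Complexity estimates}\label{s5}

Below, $C_{0}$, $C_{1}$, $C_{2}$ are suitable positive absolute constants. We
will use the fact that, for fixed $\beta,\varsigma>0$, a deterministic method
applied to $\beta\varsigma^{2}f(\cdot/\varsigma)$ is a deterministic method for
$f$. This transformation multiplies the three constants of the class by
$\beta$.

We start with the strongly convex case. Denote by $V_{\rm rel}(\varepsilon)$
the least number $T$ for which some deterministic method has, for every
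$f\in\cF(\tau,L,M)$, a point $\bx\in X$ with
$f(\bx)-f^{*}\leq\varepsilon(f(\bo)-f^{*})$ among its first $T$ trial points.

\begin{theorem} \label{thm:5.1}
Let $n\geq C_{0}$, $0<C_{0}\tau\leq L\leq M\leq nL$, and $0<\varepsilon\leq1/8$.
Suppose that $\bo$ is an interior point of $X$. Then, for any block size,
$$
 C_{1}n\min\Big\{\sqrt{\frac{M}{\tau}},\frac{N}{\ln N}\Big\}\ln\frac{1}{\varepsilon}
 \ \leq\ V_{\rm rel}(\varepsilon)\ \leq\
 C_{2}n\sqrt{\frac{M}{\tau}}\,\ln\frac{1}{\varepsilon}.
$$
\end{theorem}
{\bf Proof.} After $t$ iterations from $\bx^{0}$, the accelerated projected
gradient method has error at most $2M\|\bx^{0}-\bx^{*}\|^{2}/(t+1)^{2}$, where
$\bx^{*}$ is a solution \cite{BT09}. Each iteration takes $n$ calls. Since
$\|\bx^{0}-\bx^{*}\|^{2}\leq2(f(\bx^{0})-f^{*})/\tau$ for $\bx^{0}\in X$, the
error is halved in $O(\sqrt{M/\tau})$ iterations. Restarts give the upper bound.

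For the lower bound, take $\sigma=1$ and
$$
 k=\big\lfloor2^{-15}\min\{\sqrt{M/\tau},N/\ln N\}\big\rfloor.
$$
If $C_{0}$ is large enough, then $k\geq2$, $2^{15}\tau L_{0}\leq L$, and
$2^{15}\tau M_{0}\leq M$; here we use $M/n\leq L$. Hence multiplication by
$24\tau$ maps $\cF_{0}$ into $\cF(\tau,L,M)$. The functions in Propositions
\ref{pro:3.1} and \ref{pro:4.1} belong to $\cF_{0}$, and the norms of their
minimizers are at most $4\sqrt{Nk}$. We can therefore fix $\varsigma$ in advance
so that the rescaled minimizers lie in $X$. Relative errors are not affected.

If $\varepsilon>k^{-100}$, put $q=\lceil0.01\log_{2}(1/\varepsilon)\rceil$. Then
$q\leq\lceil\log_{2}k\rceil$, and Proposition \ref{pro:3.1} applies with
$J=kq$. The relative error at each of the first $kqm$ trial points is at least
$$
 \frac{3\delta}{4Nk}\geq\frac{3}{4}\,4^{-q}\geq\frac{3}{16}\,\varepsilon^{1/50}>\varepsilon.
$$
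If $\varepsilon\leq k^{-100}$, we apply Proposition \ref{pro:4.1} with
$p=\lfloor\ln(1/\varepsilon)/(100\ln k)\rfloor\geq1$. The relative error then
exceeds $\varepsilon$ at the first $pk\lceil\log_{2}k\rceil m$ trial points. In
both cases $V_{\rm rel}(\varepsilon)>km\ln(1/\varepsilon)/200$, and the result
follows. \QED

We now turn to the convex case. Denote by $V(\varepsilon)$ the analogous number
of calls for the class $\cF(0,L,M)$ and the requirement
$f(\bx)-f^{*}\leq\varepsilon$.

\begin{theorem} \label{thm:5.2}
Let $X$ be a cube $[-a,a]^{N}$ of diameter $D$. Let $n\geq C_{0}$,
$0<L\leq M\leq nL$, and $0<\varepsilon\leq MD^{2}/C_{0}$. Then, for any block
size,
$$
 C_{1}n\min\Big\{\sqrt{\frac{MD^{2}}{\varepsilon}},\frac{N}{\ln N}\Big\}
 \ \leq\ V(\varepsilon)\ \leq\
 C_{2}n\min\Big\{\sqrt{\frac{MD^{2}}{\varepsilon}},N\ln\frac{MD^{2}}{\varepsilon}\Big\}.
$$
\end{theorem}
{\bf Proof.} Apply Proposition \ref{pro:3.1} with $\sigma=0$ and
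$$
 J=k=\big\lfloor2^{-12}\min\{\sqrt{MD^{2}/\varepsilon},N/\ln N\}\big\rfloor.
$$
For large $C_{0}$ condition (\ref{eq:3.1}) holds, and $\delta\geq Nk/4$. We use
the scaling $\hat f=(M/M_{0})\varsigma^{2}f(\cdot/\varsigma)$ with
$\varsigma=D/(18\sqrt{Nk})$. Then
$\hat f\in\cF(0,M/n,M)\subseteq\cF(0,L,M)$ and $\varsigma\bz\in X$. The error at
each of the first $km$ trial points is at least
$$
 3\delta\varsigma^{2}M/M_{0}>2^{-23}MD^{2}/k^{2}>\varepsilon,
$$
which proves the lower bound.

The first upper bound is given by the accelerated projected gradient method.
For the second one, compute $\bg(\bo)$ and keep only the part of $X$ where
$\langle\bg(\bo),\cdot\rangle$ exceeds its minimum over $X$ by at most
$0.5MD^{2}$. This convex body contains all the solutions, and $f$ varies on it
by at most $MD^{2}$. The method of centers of gravity \cite{NY83} then needs
$O(N\ln(MD^{2}/\varepsilon))$ full gradients. \QED

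The bounds in Theorems \ref{thm:5.1} and \ref{thm:5.2} match up to absolute
constants when $M/\tau$, respectively $MD^{2}/\varepsilon$, is at most
$(N/\ln N)^{2}$. The second upper bound in Theorem \ref{thm:5.2} shows that its
range cannot be enlarged by more than logarithmic factors.

\section{Some examples of applications}\label{s6}

\subsection{Random and deterministic coordinate descent}

Let $b=1$ and $M=nL$, so that only the coordinate constants are prescribed. The
randomized method of \cite{LLX15} computes one partial derivative per
iteration. After $t$ iterations its expected error is at most
$$
 2\Big(1-\frac{1}{n}\sqrt{\tau/L}\Big)^{t}(f(\bo)-f^{*}),
$$
which gives (\ref{eq:1.2}). Under the assumptions of Theorem \ref{thm:5.1} and
for $L/\tau\leq n/\ln^{2}n$, we have
$$
 V_{\rm rel}(\varepsilon)=\Theta\big(n^{3/2}\sqrt{L/\tau}\,\ln(1/\varepsilon)\big).
$$
Hence every deterministic method loses a factor of order at least $\sqrt{n}$ in
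the worst case, and the loss persists as $\varepsilon\to0$. This includes
cyclic, greedy, and threshold rules, with or without extrapolation and
line-search.

\subsection{The cost of threshold selection}

Let $X$ be a cube as in Theorem \ref{thm:5.2}, with blocks of diameter $\rho$,
and let $M=nL$. Prescribe a fixed accuracy per block,
$\varepsilon=\vartheta nL\rho^{2}$ with $\vartheta\in(0,1)$. Consider the basic
cycle of \cite{Kon16} started at $\bo$ with tolerance $\varepsilon/n$. It looks
for a block whose gap
$$
 \varphi_{i}(\bx)=\max_{\by_{i}\in X_{i}}\langle\bg_{i}(\bx),\bx_{i}-\by_{i}\rangle
$$
is at least $\varepsilon/n$, and makes a conditional gradient step in this
block. If there is no such block, the error is less than $\varepsilon$. With
the stepsize $\vartheta$, each step decreases $f$ by at least
$0.5\vartheta^{2}L\rho^{2}$.

For fixed $\vartheta$ and large $n$, the number $k$ in the proof of Theorem
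\ref{thm:5.2} has order $\sqrt{n/\vartheta}$. The initial error of $\hat f$ is
at most $4Nk\varsigma^{2}M/M_{0}=O(\varepsilon)$. On this function the cycle
therefore makes $O(n/\vartheta)$ steps, whereas the number of calls is
$\Omega(n^{3/2}/\sqrt{\vartheta})$. Thus any deterministic organization of the
search spends, on some problem, $\Omega(\sqrt{\vartheta n})$ calls per step on
average.

\subsection{Methods with exact block minimization}

Gauss--Seidel type methods ask for a minimizer of $f$ on $(\bx+Z_{i})\cap X$,
where $\bx\in X$. Both lower bounds remain valid if such a request costs one
call and may be answered by any minimizer, together with the value and the
$i$-th partial gradient there. Indeed, the proofs in Section \ref{s3} only use
that the calls of round $j$ are determined by $\xi_{0},\dots,\xi_{j-1}$, so
these calls may depend on the whole function $f_{j}$. We solve the block problem
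for the current model and record its solution as a trial point with index $i$.
In Section \ref{s4} the current model is obtained by putting
$Q(K\|\cdot\|^{2},f_{j}+A)$ in place of $\Phi$. By Lemma \ref{lm:3.3}, the final
function has the same partial gradient at this point. Since it is convex, the
point solves its block problem as well.

\section{Conclusions}

We determined, up to absolute constants, how many partial gradients a
deterministic method needs for smooth convex and strongly convex problems with
many equal blocks, when the condition number is large but at most
$(N/\ln N)^{2}$. In this range the number is governed by the global Lipschitz
constant, and the accelerated full gradient method is optimal for every block
size. The worst-case advantage of randomized component-wise methods therefore
cannot be obtained by any deterministic selection rule.

The hard functions depend on the method and are not quadratic. The results do
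not cover methods that have access to an explicit formula for $f$, and they do
not exclude gains from selection on particular problems, such as those observed
in \cite{Kon16}. Sharp estimates for quadratic and for non-convex functions are
not obtained here.

\end{document}
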